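# A TWO-COMMODITY LOWER BOUND FOR MARGINAL COST ROUTING IN COMMUNICATION NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard procedure for concave cost network synthesis prices each arc at its marginal cost, sends each requirement along a shortest chain, and repeats. Sen (1972) proved that it stops after finitely many iterations. We show that two source-sink pairs already rule out a polynomial bound. For any two unequal requirements we construct undirected, uncapacitated networks with $M$ arcs on which the procedure makes $2^{\Omega(M)}$ iterations from a specified starting routing. Each cost function has at most two linear pieces, with exponentially large slopes. Deciding whether a given arc carries flow at the end is PSPACE-complete, although the global optimum for two pairs can be found by six shortest chain computations. The exponential bound also holds with high probability for independent, identically distributed starting flows, provided they can exceed the larger requirement. With a third pair, both results hold from the zero flow.

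## CHAPTER 1

### 1.1 Introduction

When channels become cheaper in bulk, a planner wants to draw traffic onto arcs that are already well used. A natural method is to take the cost of one more channel as the length of each arc, reroute all traffic on shortest chains, and continue until nothing changes. Yaged [Y-1] proposed this procedure, and it is the subject of Chapter 3 of Sen's report [S-1]. Sen proved that it is finite for nondecreasing concave costs (his Theorem 3.1) and reported that a few iterations usually suffice.

His proof bounds the number of iterations only by the number of extreme points. One might expect much more when there are few source-sink pairs. With one pair the procedure settles at once, and with two pairs the exact optimum costs about as much as three iterations. We show that the procedure can nevertheless carry out an arbitrary polynomial space computation with two pairs.

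### 1.2 Formulation and Results

The network is undirected and has $M$ arcs. Arc $e$ has a concave nondecreasing cost $f_e$ with $f_e(0)=0$. Pair $h$ requires $r_h>0$ units between $s_h$ and $t_h$. A *routing* assigns one chain to each pair. If $y_e$ is the resulting total flow in $e$, the cost is $Z(y)=\sum_e f_e(y_e)$.

**Step 0:** Choose an initial flow $y_e$ for every arc. It need not come from a routing.

**Step 1:** Give arc $e$ the length $D^+f_e(y_e)$, the right-hand derivative, and find a shortest chain for each pair.

**Step 2:** Let $y$ be the flow of this routing. Stop if its cost equals that of the preceding routing. Otherwise return to Step 1.

For consecutive routings with flows $y$ and $y'$, concavity gives

$$Z(y')\le Z(y)+\sum_e D^+f_e(y_e)\,(y'_e-y_e)\le Z(y). \tag{1.1}$$

The second inequality is strict if some pair moves to a strictly shorter chain. No routing is repeated before the last iteration, so two pairs need at most $4^M+1$ iterations.

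**Theorem 1.1:** Let $0<r_1<r_2$ and $m\ge2$. There is a network with $O(m)$ nodes and arcs and two pairs with these requirements, together with a starting routing, from which the procedure makes at least $2^{m/2}$ iterations. Each cost is increasing and concave with at most two linear pieces. Every shortest chain computed in the run is unique.

Thus the worst case for two pairs is $2^{\Theta(M)}$, however ties are broken.

**Theorem 1.2:** Fix any polynomial time rule for ties. Given a network with rational piecewise linear concave costs, a starting routing and an arc, it is PSPACE-complete to decide whether the arc carries flow when the procedure stops. This holds even for two pairs with requirements 1 and 2, and costs with at most two pieces.

Sen also starts the procedure from random flows, in his sequential sampling plan. The next theorem covers such starts and the empty network.

**Theorem 1.3:**

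(a) Let $0<r_1<r_2$, and let $\mu$ be a distribution on $[0,\infty)$ that gives positive probability to values above $r_2$. For each $m\ge2$ there is a two-pair network of size $O(m)$, with costs as in Theorem 1.1, having the following property. If the initial flows are drawn independently from $\mu$, the procedure makes at least $2^{m/2}$ iterations with probability at least $1-2^{-m}$. The constant in the size depends on $\mu$ and $r_2$.

(b) If a third pair with requirement $r_1$ is allowed, Theorems 1.1 and 1.2 hold with all initial flows equal to zero.

### 1.3 Difficulties Faced in the Construction

The following description is informal. The chain of the heavy pair stores the state of a computation, and the light pair serves as a pointer. The heavy flow lowers the length of a *signal* arc, which draws the light pair to a new chain. The light flow then lowers the length of a *lure* arc, which draws the heavy pair to its next state.

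The difficulty is that the light pair also benefits from the lure, and so becomes attached to it. Only a larger discount can move it again, and a sequence of ever larger discounts soon uses up the network.

To release the light pair we let it share a *fuel* arc with the heavy pair. The discount on this arc exceeds the lure and disappears when the heavy pair leaves. The heavy pair will not return to such an expensive arc unaided, so it must be led across by a still larger lure placed beyond it. We therefore arrange fuel arcs in levels, and reload levels $i-2$ and $i-1$ just before level $i$ is spent. With four levels, the set of loaded levels runs through

$$\{4\},\ \{2,3\},\ \{1,3\},\ \{3\},\ \{1,2\},\ \{2\},\ \{1\},\ \emptyset .$$

Each visit to level 1 performs one step of the computation.

## CHAPTER 2

This chapter reviews the related results and then treats two simple cases, which show what the theorems should be compared with.

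The procedure is the method of Frank and Wolfe [F-2] with unit step, applied to a concave function. Lower bounds are known for several related methods. Vattani [V-1] showed that the $k$-means method can take exponentially many iterations in the plane. Roughgarden and Wang [R-1] showed that predicting the outcome of that method is PSPACE-complete. In both constructions the number of clusters grows.

The closest network results that we know concern cost sharing games. Anshelevich et al. [A-1] showed that best response dynamics in the fair connection game converges in polynomial time for two players, but can take time exponential in the number of players. Syrgkanis [S-2] proved PLS-completeness for directed cost sharing games with many players. A best response uses the cost that a player would pay after moving, whereas our procedure uses prices at the present flows. We have found no published superpolynomial lower bound for the procedure with a bounded number of pairs.

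Local methods can also be slow on easy problems. Cohen et al. [C-1] give exponential ascents for constraint problems of treedepth three. Disser and Skutella [D-1] showed that the simplex method can implicitly solve NP-hard problems, and Fearnley and Savani [F-1] proved that predicting Dantzig's rule is PSPACE-complete. We borrow the overall plan of [F-1], in which an exponential clock moves data between two stores. Our clock and stores work differently, because all their contents must be held on a single shortest chain.

### 2.1 One Pair and Two Pairs

**Lemma 2.1:** Suppose that in some iteration only one pair changes its chain. Then its new chain is also shortest in the next iteration. If it was the unique shortest chain, it remains so.

**Proof:** Flow rises only on the new chain and falls only off it. Lengths therefore fall only on the new chain and rise only off it. ‖

In particular, a single pair that starts from a routing changes its chain at most once, provided it keeps its chain in case of a tie.

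The next fact is an easy relative of the dynamic programs in [Z-1] and [E-1]. We claim no novelty for it.

**Proposition 2.1:** With two pairs, a globally optimal routing can be found by six shortest chain computations.

**Proof:** Let $d_1,d_2,d_{12}$ be distances under the lengths $f_e(r_1)$, $f_e(r_2)$, $f_e(r_1+r_2)$. Consider $d_1(s_1,t_1)+d_2(s_2,t_2)$, the quantity

$$\min_{u,v}\,\{d_1(s_1,u)+d_2(s_2,u)+d_{12}(u,v)+d_1(v,t_1)+d_2(v,t_2)\},$$

and the same quantity with $s_2,t_2$ interchanged. Since each $f_e$ is subadditive and nondecreasing, each of the three yields a routing that costs no more.

Conversely, take an optimal routing $P,Q$ with flow $y$. If the chains are disjoint, its cost is at least the first quantity. Otherwise let $u,v$ be the first and last nodes of $P$ on $Q$. We may move pair 1 onto $Q$ between $u$ and $v$, or move pair 2 onto $P$ between them. Both flows cost at least the optimum, and $y$ is a proper convex combination of them. By concavity both are optimal. The first splits into five arc-disjoint parts, so it costs at least one of the two minima.

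Four computations give the distances from the terminals. Each minimum needs one more, with initial labels on the nodes $u$. ‖

## CHAPTER 3

In this chapter we construct the network. We first give an acyclic directed scheme for pair 2, then add chains for pair 1, and finally choose lengths that make the directions unnecessary.

The data are integers $m\ge2$ and $n\ge1$, an alphabet $\Gamma$ containing a symbol $\#$, and maps $\varphi,\psi:\Gamma^2\to\Gamma$. Put $\Gamma_j=\Gamma$ for $1\le j\le n$ and $\Gamma_0=\Gamma_{n+1}=\{\#\}$. A *word* is a sequence $a=(a_0,\dots,a_{n+1})$ with $a_j\in\Gamma_j$.

A *sweep* makes two passes over a word, in place:

1. It replaces $a_j$ by $\varphi(a_j,a_{j+1})$ for $j=n,\dots,1$.
2. It replaces $a_j$ by $\psi(a_{j-1},a_j)$ for $j=1,\dots,n$.

### 3.1 Junctions and Links

The vertices of the scheme are called *junctions* and its edges *links*. There are three parts.

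**Left tape.** For $0\le j\le n$ and $\alpha\in\Gamma_j$ there is a *memory* link $L_j\to\ell_{j,\alpha}$ and a *plain* link $\ell_{j,\alpha}\to L_{j+1}$. Write $A=L_{n+1}$.

**Right tape.** For $1\le j\le n+1$ and $\beta\in\Gamma_j$ there is a memory link $\rho_{j,\beta}\to R_{j+1}$. If $j\ge2$ there is also a plain link $R_j\to\rho_{j,\beta}$. The junction $R_{n+2}$ is identified with $u_1$ below.

**Levels.** For $1\le i\le m$ there are plain links $p_i\to u_i$ and $v_i\to p_{i+1}$, a *fuel* link $F_i:u_i\to v_i$, and a *bypass* $B_i:p_i\to p_{i+1}$.

These parts are joined by links called *tracks*:

| Track | From | To | Range |
|---|---|---|---|
| $E_i$ | $A$ | $u_i$ | $1\le i\le m$ |
| $S_i$ | $A$ | $p_i$ | $1\le i\le m$ |
| $V$ | $A$ | $u_1$ | |
| $C_{i,j}$ | $v_j$ | $u_i$ | $2\le i\le m$, $\ \max(1,i-2)\le j<i$ |
| $X(j,\alpha,\beta)$ | $\ell_{j,\alpha}$ | $\rho_{j+1,\beta}$ | $0\le j\le n$, $\ \alpha\in\Gamma_j$, $\ \beta\in\Gamma_{j+1}$ |
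| $Y(j,\alpha,\beta)$ | $\ell_{j,\alpha}$ | $\rho_{j+1,\beta}$ | $1\le j\le n$, $\ \alpha\in\Gamma_j$, $\ \beta\in\Gamma_{j+1}$ |

Pair 2 has source $s_2=L_0$ and sink $t_2=p_{m+1}$. A *route* is a directed path from $s_2$ to $t_2$. The plain links form a forest. Hence a directed path is determined by its ends and its non-plain links, and we shall list only those links.

### 3.2 Successors and Ranks

Every track except $S_m$ has a set of *successors*.

| Track | Successors |
|---|---|
| $E_1$ | $X(n,\alpha,\#)$ for all $\alpha$ |
| $X(j,\alpha,\beta)$, $j\ge1$ | $X(j-1,\alpha',\varphi(\alpha,\beta))$ for all $\alpha'$ |
| $X(j,\alpha,\beta)$ with $j=0$, or $Y(j,\alpha,\beta)$ with $j<n$ | $Y(j+1,\psi(\alpha,\beta),\beta')$ for all $\beta'$ |
| $Y(n,\alpha,\#)$ | $V$ |
| $V$ | $B_1$ |
| $S_i$, $i<m$ | $E_{i+1}$ and $S_{i+1}$ |
| $E_i$, $i\ge2$ | $C_{i,\max(1,i-2)}$ |
| $C_{i,i-2}$ | $C_{i,i-1}$ |
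| $C_{i,i-1}$ | $B_i$ |

The track whose successor is $B_i$ is the *burning track* of level $i$. It ends at $u_i$.

Number the tracks $1,\dots,\tau$ as follows. First come $E_1$, the tracks $X$ by decreasing $j$, the tracks $Y$ by increasing $j$, then $V$ and $S_1$. After these, for $i=2,\dots,m$ in turn, come $E_i$, the $C_{i,j}$ by increasing $j$, and $S_i$. The number of a track is its *rank*. A successor that is a track has higher rank than its predecessor.

### 3.3 Sites

Put
$$w=2+5\max(2,|\Gamma|),\qquad W=w+3,\qquad H=(\tau+1)W.$$
List the left tape and then the right tape (without $u_1$), each in an order compatible with its links. Continue with $p_1,u_1,v_1,\dots,p_m,u_m,v_m,p_{m+1}$. Give the junctions *heights* $0,H,2H,\dots$ in this order. Every link goes upward. Let $G$ be the height of $t_2$.

Each track $T\ne S_m$ has a *site*, with the same rank $k$ as $T$. The *center* of the site is a height $z$:

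- For the burning track of level $i$, $z$ is the height of $u_i$.
- For $E_i$ with $i\ge2$, and for $C_{i,i-2}$, $z$ is the height of $p_i$ plus $kW$.
- For every other track, $z$ is the height of $A$ plus $kW$.

Distinct centers are at least $W$ apart. A center is also at least $W$ from every junction height other than its own.

Every successor of $T$ crosses height $z$. Subdivide it at heights $z-1$ and $z+1$, and call the arc between them a *lure arc*. If $T$ is not a burning track, it also crosses $z$. Subdivide it in the same way, and call the middle arc its *signal arc*.

If $T$ is the burning track of level $i$, subdivide $T$ at $z-1$ and $F_i$ at $z+1$. The last arc of $T$ is then the signal arc, and the first arc of $F_i$ is the *fuel arc*. We call this a *burning site*.

A site thus consists of several *pieces*, each running from height $z-1$ to $z+1$. The first piece is the signal arc, followed by the fuel arc if there is one. The other pieces are the lure arcs.

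Now forget all directions. Give each arc a *base length* $b_e$ equal to the difference in height of its ends. Add nodes $s_1,t_1$, and add the following arcs at each site:

- A *connector* of base length 3 joins the top of each piece to the bottom of the next. The pieces and connectors form a chain of some base length $w'\le w$.
- An *access arc* of base length $G$ joins $s_1$ to the start of this chain.
- An access arc of base length $G+w-w'$ joins its end to $t_1$.

This gives the *site chain*, of base length $2G+w$. Finally, add an *idle arc* $s_1t_1$ of base length $2G+w$. The network has $M=O(m+n|\Gamma|^3)$ arcs.

### 3.4 Cost Functions

Let $K=2M$ and $\Lambda=K^{3\tau+3}$. The cost of arc $e$ is

$$f_e(y)=(\Lambda b_e+c_e)\,y-\delta_e\max(0,\,y-\theta_e).$$

The threshold $\theta_e$ is $r_1/2$ on lure arcs and $(r_1+r_2)/2$ on all other arcs. The *charges* $c_e$ and *discounts* $\delta_e$ are as follows.

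| Arc | $c_e$ | $\delta_e$ |
|---|---|---|
| memory link | 1 | 2 |
| first arc of $E_i$ or $B_i$ | 1 | 0 |
| first arc of any other track | 2 | 0 |
| signal arc of the site of rank $k$ | 0 | $K^{3k}$ |
| lure arc of the site of rank $k$ | 0 | $K^{3k+1}$ |
| fuel arc of the site of rank $k$ | $K^{3k+2}$ | $K^{3k+2}+1$ |
| idle arc | $-1$ | 0 |
| any other arc | 0 | 0 |

The first arc of a track or bypass belongs to no site, so these cases do not overlap.

A discount is *active* when $y_e\ge\theta_e$. The length of $e$ is $\Lambda b_e$ plus its *price*, which is $c_e-\delta_e$ if the discount is active and $c_e$ otherwise. Either pair activates a lure arc. Pair 2 activates any other discount, and pair 1 alone does not.

The absolute values of all prices sum to less than $\Lambda$. So every length is positive, and every $f_e$ is increasing and concave.

**Lemma 3.1:** For any flow vector, the shortest chains of pair 2 are the routes of least price. The shortest chains of pair 1 are those of least price among the site chains and the idle arc.

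**Proof:** Base lengths are integers and the prices total less than $\Lambda$ in absolute value. A shortest chain therefore has least base length.

A chain of pair 2 that visits $s_1$ or $t_1$ has base length at least $2G$. Any other chain has base length at least $G$. Equality holds exactly when it avoids connectors and always goes upward, that is, when it is a route.

A chain of pair 1 other than the idle arc consists of two access arcs and a middle part. If its base length is at most $2G+w$, the middle part has base length at most $w$. By the spacing of the centers, a link arc that meets a site without belonging to it has base length at least $W-2>w$. The middle part thus stays within one site, and the whole chain is that site chain. ‖

## CHAPTER 4

We now follow the procedure through the network. The two pairs will move alternately, and pair 2 will pass through the routes in the table below.

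### 4.1 Standard Routes

For a word $a$, let $\langle a\rangle$ denote the left memory links for $a_0,\dots,a_n$. Let $X_j(a)$ denote the left memory links for $a_0,\dots,a_j$, then the track $X(j,a_j,a_{j+1})$, then the right memory links for $a_{j+1},\dots,a_{n+1}$. Define $Y_j(a)$ in the same way. The symbol $\Omega$ stands for one link, $F_i$ or $B_i$, at each remaining higher level. It is the same on both sides of a row.

| Row | Route $Q$ | Next route $Q'$ | Conditions |
|---|---|---|---|
| 1 | $\langle a\rangle E_1F_1\Omega$ | $X_n(a)F_1\Omega$ | |
| 2 | $X_j(a)F_1\Omega$ | $X_{j-1}(a')F_1\Omega$ | $j\ge1$, $\ a'_j=\varphi(a_j,a_{j+1})$ |
| 3 | $X_j(a)F_1\Omega$ with $j=0$, or $Y_j(a)F_1\Omega$ with $j<n$ | $Y_{j+1}(a')F_1\Omega$ | $a'_{j+1}=\psi(a_j,a_{j+1})$ |
| 4 | $Y_n(a)F_1\Omega$ | $\langle a\rangle VF_1\Omega$ | |
| 5 | $\langle a\rangle VF_1\Omega$ | $\langle a\rangle S_1B_1\Omega$ | |
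| 6 | $\langle a\rangle S_iB_iF_{i+1}\Omega$ | $\langle a\rangle E_{i+1}F_{i+1}\Omega$ | $i<m$ |
| 7 | $\langle a\rangle S_iB_iB_{i+1}\Omega$ | $\langle a\rangle S_{i+1}B_{i+1}\Omega$ | $i<m$ |
| 8 | $\langle a\rangle E_iF_i\Omega$ | $\langle a\rangle E_jF_jC_{i,j}F_i\Omega$ | $i\ge2$, $\ j=\max(1,i-2)$ |
| 9 | $\langle a\rangle E_jF_jC_{i,j}F_i\Omega$ | $\langle a\rangle E_jF_jF_{i-1}C_{i,i-1}F_i\Omega$ | $i\ge3$, $\ j=i-2$ |
| 10 | $\langle a\rangle E_jF_j\cdots F_{i-1}C_{i,i-1}F_i\Omega$ | $\langle a\rangle E_jF_j\cdots F_{i-1}B_i\Omega$ | $i\ge2$, $\ j=\max(1,i-2)$ |

In rows 2 and 3, $a'$ agrees with $a$ except in the stated position.

A route is *standard* if it appears in the column $Q$, and *final* if it has the form $\langle a\rangle S_mB_m$. Every $Q'$ is standard or final. The *current track* of a route is its track of highest rank. In each row, $Q'$ contains a successor of the current track of $Q$.

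### 4.2 The Two Shortest Chains

Suppose pair 2 uses a standard route $Q$, and pair 1 uses a site chain or the idle arc. Call a link *offered* if it contains a lure arc used by pair 1. The price of a link is the sum of the prices of its arcs. From Section 3.4:

- plain links have price zero;
- non-plain links on $Q$ have negative price;
- non-plain links that are neither on $Q$ nor offered have positive price.

**Lemma 4.1:** Let $\Pi$ be a directed path from $x$ to $x'$ with no offered link. Suppose that

(i) $\Pi$ contains every non-plain link of $Q$ that lies on some directed path from $x$ to $x'$, and

(ii) every other non-plain link of $\Pi$ lies on all such paths.

Then $\Pi$ is the unique cheapest path from $x$ to $x'$ with no offered link. In particular, this holds for every portion of $Q$ that has no offered link.

**Proof:** A competing path contains the forced links in (ii). It can differ in its non-plain links only by omitting negative ones or adding positive ones. If it does neither, it equals $\Pi$. A portion of $Q$ satisfies (i) because the heights increase along $Q$. ‖

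**Lemma 4.2:** Let $Q$ be standard, with current track $T$ of rank $k$. Suppose pair 1 uses the idle arc, or a site of rank at most $k$, or a burning site whose fuel link is not on $Q$. Then the site chain of $T$ is the unique shortest chain for pair 1.

**Proof:** The signal arc of $T$ is active. If $T$ is a burning track, its fuel link is on $Q$. So the site of $T$ has price at most $-K^{3k}$. The idle arc has price $-1$. Any other site, of rank $k'$, falls under one of three cases.

(a) It is a burning site whose fuel link is not on $Q$. Its price is at least $K^{3k'+2}-K^{3k'+1}-K^{3k'}>0$.

(b) It has $k'<k$. Each of its arcs has price at least $-K^{3k-2}$, so its price exceeds $-K^{3k}$.

(c) It has $k'>k$ and is not covered by (a). Pair 1 does not use it, and its signal arc is not on $Q$. Each of its lure arcs lies either on a track of rank above $k$, or on a bypass $B_i$ with $F_i$ on $Q$. No such link is on $Q$. Only a fuel discount can be active, so the price is at least $-1$. ‖

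**Lemma 4.3:** Let $Q$ be standard, and let pair 1 use the site of its current track $T$. Then $Q'$ is the unique shortest chain for pair 2.

**Proof:** Let $k$ be the rank of $T$. The offered links are the successors of $T$. They all cross the center of the site, so a route contains at most one of them, and $Q$ contains none.

We first show that a cheapest route contains an offered link. By Lemma 4.1, a route without one costs at least as much as $Q$. The route $Q'$ gains a lure arc of price $-K^{3k+1}$. Every other arc on which $Q$ and $Q'$ differ has price at most $K^{3k}$ in absolute value. The only large prices to check are these:

- the signal arc of $T$, of price $-K^{3k}$;
- the lure arcs on $T$, which belong to sites of lower rank;
- the lure arc on the dropped link $B_i$ in rows 6 and 7, which belongs to a site of lower rank;
- the new fuel arc in rows 8 and 9, which belongs to a site of lower rank.

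A dropped fuel arc has price $-1$. Since $K>M$, the route $Q'$ is cheaper than $Q$.

It remains to compare routes through offered links. Such a route consists of a path to the tail of the link, the link itself, and a path from its head. Neither path can contain an offered link, and the two can be chosen independently.

*Rows 1 and 2.* The offered tracks have equal prices and a common head. By Lemma 4.1, the cheapest path from that head takes the forced memory link, then the right memory links of $Q$, then $F_1\Omega$. The cheapest path to a tail keeps the links of $Q$ for the earlier cells and ends with the memory link entering that tail. This link has negative price for the symbol stored on $Q$, and positive price for every other symbol. Hence $Q'$ is the unique cheapest route.

*Row 3.* The offered tracks have equal prices and a common tail. The cheapest path to it uses the left memory links of $Q$ and the forced link for $a'_{j+1}$. The cheapest path from a head $\rho_{j+2,\beta}$ takes the memory link for $\beta$ and then follows $Q$. That link has negative price only for $\beta=a_{j+2}$.

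*Rows 4, 5, 9 and 10.* Only one link is offered, and the parts of $Q'$ before and after it satisfy Lemma 4.1. In row 5 the link $S_1$ is forced, being the only link into $p_1$. In row 9 the link $F_{i-1}$ is forced, being the only link into $v_{i-1}$.

*Rows 6 and 7.* Both offered links start at $A$, and $E_{i+1}$ is cheaper than $S_{i+1}$ by 1. In row 6 both heads lie on $Q$, joined by a plain link. Their cheapest continuations have equal prices, so $E_{i+1}$ is chosen. In row 7, Lemma 4.1 shows that the cheapest continuations are $F_{i+1}\Omega$ and $B_{i+1}\Omega$. The price of $F_{i+1}$ exceeds 1 and that of $B_{i+1}$ is negative, so $S_{i+1}$ is chosen.

*Row 8.* The only offered link is $C_{i,j}$, and its head lies on $Q$. A path to its tail ends with $F_j$, so we need the cheapest path to $u_j$. The only negative links available are those of $\langle a\rangle$. The path must also leave the left tape by a track, whose price is 1 for a track $E_{j'}$ and 2 otherwise. If it uses $E_{j'}$ with $j'<j$, it must continue along $F_{j'}$, which has positive price. So $\langle a\rangle E_j$ is the unique cheapest path. ‖

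### 4.3 The Run

Let $\Phi_1=\Phi_2=1$ and $\Phi_i=\Phi_{i-1}+\Phi_{i-2}$.

**Proposition 4.1:** Start pair 1 on the idle arc and pair 2 on $Q_0=\langle a\rangle E_mF_m$. Then all shortest chains computed are unique, and the procedure makes at least $2\Phi_m$ iterations. It stops with pair 2 on $\langle a^*\rangle S_mB_m$, where $a^*$ is obtained from $a$ by $\Phi_m$ sweeps.

**Proof:** Initially no link is offered. In the first iteration pair 2 stays on $Q_0$ by Lemma 4.1, and pair 1 moves to the site of $E_m$ by Lemma 4.2.

Suppose pair 2 is on a standard route $Q$ and pair 1 is at the site of its current track. In the next iteration pair 1 stays, by Lemma 4.2, and pair 2 moves to $Q'$, by Lemma 4.3. In the following iteration pair 2 stays, by Lemma 2.1.

If $Q'$ is standard, Lemma 4.2 applies to this second iteration. Indeed, except in rows 5 and 10, the current track of $Q'$ has higher rank than the site occupied by pair 1. In rows 5 and 10 that site is a burning site whose fuel link has just been dropped. So pair 1 moves to the site of the new current track. Each row of the table thus takes two iterations. By (1.1) the cost falls strictly in both, and the procedure does not stop.

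If $Q'$ is final, pair 1 occupies the site of $S_{m-1}$, of rank $k$ say, whose price is at most $-K^{3k+1}$. Sites of lower rank have price above $-K^{3k}$. The sites of higher rank belong to $E_m$ and the $C_{m,j}$. The burning one has positive price, and the others have price zero. So neither pair moves, and the procedure stops.

It remains to count sweeps. For a route $\langle a\rangle E_iF_i\Omega$, let $I$ be the set of levels whose fuel link it uses. Then $i=\min I$.

If $i\ge2$, rows 8 to 10 lead to another route of this form. They replace $i$ in $I$ by $i-1$ and, when $i\ge3$, by $i-2$ as well. This preserves $\sum_{j\in I}\Phi_j$ and lowers $\min I$.

If $i=1$, rows 1 to 5 perform one sweep and remove 1 from $I$. Rows 6 and 7 then lead to the least remaining member of $I$, or to the final route if none remains.

The sum starts at $\Phi_m$ and falls by one with each sweep. Exactly $\Phi_m$ sweeps therefore take place. ‖

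**Proof of Theorem 1.1:** Take $n=1$ and $\Gamma=\{\#\}$. The network has size $O(m)$. Since $\Phi_m\ge2\Phi_{m-2}$, induction gives $2\Phi_m\ge2^{m/2}$. ‖

**Proof of Theorem 1.2:** The procedure is finite and can be simulated in polynomial space, which gives membership.

For hardness, take a deterministic one-tape machine deciding a language in PSPACE. On a given input it stays within cells $1,\dots,n$, where $n$ is polynomial in the input length. We may assume that it halts with its head on a blank in cell 1, and that a halting configuration then repeats forever.

Write a configuration as a string $x_1\cdots x_n$ over a fixed alphabet $\Delta$, marking the state at the head position. Let $x_0=x_{n+1}=\square\in\Delta$ be a boundary symbol. One step of the machine is given by a local rule $x'_j=g(x_{j-1},x_j,x_{j+1})$. Put $\Gamma=\Delta^2$, $\#=(\square,\square)$, and

$$\varphi\big((\xi,\eta),(\xi',\eta')\big)=(\xi,\xi'),\qquad
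\psi\big((\xi,\eta),(\xi',\eta')\big)=\big(g(\eta,\xi',\eta'),\,\xi'\big).$$

Suppose the first components of a word spell $x$. The first pass of a sweep puts $(x_j,x_{j+1})$ in cell $j$. The second puts $(x'_j,x_j)$ there. So a sweep performs one step of the machine.

Let the first components of the starting word spell the initial configuration. Choose $m=O(n)$ with $\Phi_m>|\Delta|^n$. The machine halts before the last sweep. Hence $a^*_1=(x^*,x^*)$ exactly when it accepts, where $x^*$ denotes the accepting state on a blank. By Proposition 4.1, the arc $L_1\ell_{1,(x^*,x^*)}$ carries flow at the end exactly in that case.

The network has polynomial size, and its slopes have $O(\tau\log M)$ bits. The reduction therefore takes polynomial time. ‖

## CHAPTER 5

This last chapter removes the need for a prepared starting routing, records some extensions, and lists the cases that remain open.

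### 5.1 Other Starting Points

**Proof of Theorem 1.3(a):** Choose $\theta^*>r_2$ such that $\pi=\mu((\theta^*,\infty))>0$. Use the network of Theorem 1.1, in which $Q_0$ has four non-plain links. In each of them select an arc that belongs to no site. Select the idle arc as well.

Split each of these five arcs into $\lambda+1$ arcs in series, sharing its base length equally. One part keeps the old charge, discount and threshold. The other $\lambda$ parts have charge 0, discount $\Lambda$ and threshold $\theta^*$. Multiply base lengths by $6(\lambda+1)\Lambda$ in place of $\Lambda$. Lengths remain positive, and Lemma 3.1 still holds.

With probability at least $1-5(1-\pi)^\lambda$, the initial flows activate a new discount in each of the five arcs. A suitable $\lambda=O(m)$ makes this probability at least $1-2^{-m}$.

Every route other than $Q_0$ omits a non-plain link of $Q_0$. It thereby loses a discount $\Lambda$, which outweighs all the old prices. The same comparison favors the idle arc over every site chain. The first routing is therefore the starting routing of Proposition 4.1.

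From then on no split arc carries more than $r_2$, so the new discounts are never active again. The run proceeds as before. ‖

**Proof of Theorem 1.3(b):** Add a junction $t'$ at height $G+H$, and make it the sink of pair 2. Add two links, each a single arc:

- $O:p_{m+1}\to t'$, with charge 0, discount $2\Lambda$ and threshold $r_1/2$;
- $O':v_m\to t'$, with charge $-\Lambda$ and no discount.

Pair 3 joins the ends of $O$. Halve the charges of the left memory links that spell the starting word $a$. This changes none of the signs or bounds used in Chapter 4. Multiply base lengths by $4\Lambda$ in place of $\Lambda$. The proof of Lemma 3.1 still applies, and pair 3 always uses $O$, its only chain of least base length.

At zero flow, pair 1 takes the idle arc, since no site has negative price. Pair 2 takes $O'$, and hence $F_m$. Every path to $u_m$ contains at least $n+1$ memory links and a track. Its price is thus at least $(n+1)/2+1$, with equality only for $\langle a\rangle E_m$.

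From the second iteration on, $O$ has price $-2\Lambda$, and pair 2 never uses $O'$ again. In the second iteration pair 2 moves to $Q_0$ followed by $O$, by Lemma 4.1. Pair 1 moves to the site of $E_m$, by Lemma 4.2. The rest of the run is that of Proposition 4.1. ‖

### 5.2 Remarks

These remarks concern the run in Proposition 4.1.

(i) Only the slopes at $0$, $r_1$, $r_2$ and $r_1+r_2$ are consulted, and every choice is strict. We may round the corners and subtract $\varepsilon y^2$ from each cost, for sufficiently small $\varepsilon$. The same run then occurs with smooth, strictly concave costs on $[0,r_1+r_2]$.

(ii) Only one pair moves in each iteration. Rerouting the pairs one at a time therefore gives the same sequence of routings.

(iii) Sen's first modified procedure averages the new flow with the old, giving the old a weight $\gamma$. The averaged flow differs from the new one by at most $\gamma(r_1+r_2)$ on each arc. For requirements 1 and 2 and $\gamma<1/6$, it activates the same discounts and generates the same chains.

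(iv) Pair 2 may be replaced by two unit pairs, attached to its terminals by pendant arcs with linear costs. So Theorems 1.1 and 1.2 also hold for three pairs with unit requirements.

(v) Large numbers cannot be avoided. If slopes, breakpoints and requirements are integers, the cost falls by at least 1 in every iteration before the last.

### 5.3 Future Research Directions

The construction needs a threshold between two different requirements. We do not know whether two pairs with equal requirements can force exponentially many iterations. We also do not know whether two pairs can do so from the zero flow, or whether a bounded number of pairs with a common source can.

Our cost functions differ in shape from arc to arc. The results therefore do not cover the costs $K_ey^{z}$, with a common exponent, that appear in Sen's Appendix A. Nor do they cover heavy averaging of flows. These cases are the natural places to look for a polynomial bound with a fixed number of pairs.
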